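# Normalizing and Sampling Locally Weighted Full Covariance Gaussian Density Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The locally weighted Gaussian estimator of Vincent and Bengio is meant for high dimensional data, but they normalize it on a two dimensional grid. We ask whether it can be normalized, or sampled, in high dimension. With their nearest neighbor kernel width it can: on every data set, both tasks take time linear in the dimension and quasi-polynomial in the sample size, the inverse accuracy and the ratio of diameter to regularization. The normalization factor itself has upper and lower bounds that do not involve the dimension. With a fixed kernel width, both tasks are NP-hard.

## 1 Introduction

Density estimators are usually compared through the likelihood of test points, which makes sense only if they integrate to 1. Parzen windows do so by construction. Estimators that fit a new model around each test point generally do not, and in high dimension their integral is beyond the reach of quadrature.

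Vincent and Bengio [15] fit a full covariance Gaussian to the training points, weighted by a kernel centered on the test point $x$, and evaluate it at $x$. The kernel width is either fixed, or equal to $\alpha$ times the distance from $x$ to its $k^{th}$ neighbor. They give an asymptotic formula for the normalization factor $Z$, and use a $300\times300$ grid in their experiments. This leaves a question open: "Given a high dimensional data set, can one compute the probability distribution that this estimator defines?"

The estimate is multimodal, and its covariance changes with $x$ in all the directions spanned by the data. We show that the answer depends on the choice of width. For $n$ points of diameter $\Delta$ in $\mathbf R^d$, regularization $\gamma$ and accuracy $\epsilon\le1/2$, let

$$L=\alpha^{-2}+\log\frac{n(1+\Delta/\gamma)}{\epsilon}. \tag{1}$$

With the nearest neighbor width, $|\log Z|=O(L^7)$, and one can normalize and sample in time $d\,e^{O(L^{10})}$ (Theorem 1). No manifold or distributional assumption is needed. With a fixed width, or with polynomially small $\alpha$, both problems are NP-hard (Theorem 2).

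The algorithm views the estimator as an average over randomly perturbed mean shift maps. The nearest neighbor width forces these maps to contract locally in all but a few directions. We guess those few coordinates and find the others by convex optimization.

For the closely related local likelihood estimators, see [5, 8, 11, 13]. These works concern asymptotics in fixed dimension. We know of no earlier result on the complexity of normalizing either kind of estimator.

## 2 The Perturbed Mean Shift Representation

Let $D=\{x_1,\dots,x_n\}\subset\mathbf R^d$, with repetitions allowed, and let $\gamma>0$. Given a width $\sigma(x)$, let the weights $w_i(x)\propto e^{-|x-x_i|^2/2\sigma(x)^2}$ sum to 1, and set

$$\mu(x)=\sum_iw_ix_i,\qquad \Sigma(x)=\sum_iw_i(x_i-\mu)(x_i-\mu)^\top+\gamma^2I.$$

The exactly normalized estimator is

$$f^{WN}=F/Z,\qquad F(x)=\mathcal N(x;\mu(x),\Sigma(x)),\qquad Z=\int F.$$

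The nearest neighbor width is $\sigma(x)=\alpha\rho_k(x)$, where $\rho_k(x)$ is the distance to the $k^{th}$ neighbor and $0<\alpha\le1$.

For $g\in\mathbf R^n$, define the perturbed mean shift map

$$V_g(x)=\mu(x)+\sum_ig_i\sqrt{w_i(x)}\,(x_i-\mu(x)).$$

If $g$ is standard normal, then $V_g(x)$ is normal with mean $\mu(x)$ and covariance $\Sigma(x)-\gamma^2I$. Hence

$$F(x)=\mathbb E_g\,\mathcal N(x-V_g(x);0,\gamma^2I). \tag{2}$$

Thus $F$ measures the approximate fixed points of a random map. There may be many of them, and the unstable ones count too.

We count real arithmetic, elementary functions, and uniform or normal random numbers at unit cost, and spectral decompositions at polynomial cost. An *$\epsilon$-sample* is a random point that can be coupled with an exact sample of $f^{WN}$ so that the two are within $\epsilon\gamma$ with probability at least $1-\epsilon$.

## 3 Other Classical Methods Considered

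The following methods are the closest to our problem.

1. **General purpose integration.** Log-concave functions can be integrated and sampled in polynomial time [12], but $F$ need not be log-concave. Under smoothness and moment assumptions alone, sampling needs exponentially many queries in the dimension [7]. Restricting to the span of the data only lowers the dimension to about $\min(d,n)$.

2. **Randomize-then-optimize** [3]. One solves a randomly perturbed problem and corrects by a Jacobian weight. Our proposal is of this type. The method needs an invertibility assumption, or weights for multiple critical points [2]. Our task is to cover all solutions with bounded weights.

3. **Approximately low rank Ising models** [9]. The outlying eigenspaces of a fixed interaction matrix are searched exhaustively. We borrow this idea. Here the matrix is random and depends on $x$, and its approximate low rank has to be proved.

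4. **Local moment chains** [4]. The chain $x\to\mathcal N(\mu(x),\Sigma(x))$ is easy to run. However, $F$ is the diagonal of its transition density, which is a different object from its stationary law.

## 4 Complexity Analysis

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences, and $\phi$ is the standard normal density. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. We use three classical facts, with $g$ standard normal.

- If $Y$ is 1-Lipschitz, then $\mathbb Ee^{\theta(Y(g)-\mathbb EY)}\le e^{\theta^2/2}$. If $\Pr(g\in\mathcal G)\ge1/2$, then $\Pr(\operatorname{dist}(g,\mathcal G)>t)\le e^{-t^2/2}$ [10].
- For symmetric $d\times d$ matrices, $\mathbb E\|\sum g_iA_i\|\le(2\log(2d)\|\sum A_i^2\|)^{1/2}$ [14].
- For probability measures $\nu,\pi$, we have $\mathbb E_\nu\Phi\le \mathrm{KL}(\nu\|\pi)+\log\mathbb E_\pi e^\Phi$ (Donsker–Varadhan).

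Rescale so that $\gamma=1$, which preserves $Z$. Choose an affine subspace of dimension $\min(d,n)$ containing $D$, and write points as $(x,y)$ with $y$ orthogonal to it. Then $F(x,y)=F_y(x)\phi(y)$, where $F_y$ is the unnormalized estimator in the subspace with width $\alpha(\rho_k(x)^2+|y|^2)^{1/2}$.

In Lemmas 1–5 we fix $y$ and write $F$ for $F_y$. We may therefore assume that

$$d\le n,\qquad \sigma\text{ is 1-Lipschitz},\qquad \sigma(x)\ge\alpha\operatorname{dist}(x,D).$$

By (1), $n,\Delta,1/\epsilon\le e^L$ and $\alpha^{-2}\le L$. Adding a constant to $L$, we also assume that it is large. Let

$$\Omega=\{x:|x-x_1|\le e^{4L},\ \sigma(x)\ge e^{-L^6}\}.$$

**Lemma 1** *The integral of $\phi(g)\phi(x-V_g(x))$ outside $\{|g|\le e^{2L}\}\times\Omega$ is at most $e^{-L^6/2}$.*

**Proof**

By Cauchy–Schwarz, $|V_g-x_1|\le\Delta(1+|g|)$. Maximizing the integrand in each coordinate gives

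$$\int\phi(x-V_g(x))\,dx\le(1+\Delta(1+|g|))^d.$$

For $|g|>e^{2L}$ this is at most $e^{|g|^2/8}$, so these $g$ contribute at most $2^{n/2}\exp(-e^{4L}/8)$.

If $|g|\le e^{2L}$ and $|x-x_1|>e^{4L}$, then $|x-V_g(x)|\ge|x-x_1|/2$. This region contributes at most $4^d\exp(-e^{8L}/16)$.

Finally, $\{\sigma<e^{-L^6}\}$ is covered by $n$ balls of radius $\sqrt Le^{-L^6}$, and $F\le1$.

Q.E.D.

We next approximate $V_g$ locally by maps from a finite list. Let $\delta=e^{-20L}$. A *template* $\tau$ consists of:

- an index $j$ and numbers $s,\zeta,b$, such that $\log s\in[-L^6,20L]$, $\zeta\in[0,L]$ and $b\in[-e^{2L},e^{2L}]$ are multiples of $\delta$;
- a vector $\xi_0$ that is a sum of at most $800L^2$ terms $\pm u_i/(200L)$ with $i\in S$, where $u_i=(x_i-x_j)/s$ and $S=\{i:|u_i|^2\le200L\}$.

We put $a_i=\exp(\langle u_i,\xi_0\rangle-|u_i|^2/2-\zeta)$, and keep only templates with $\sum_Sa_i\le3$. There are at most $e^{CL^3}$ of them. For each, define

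$$v=(x-x_j)/s-\xi_0,\qquad \tilde w_i(x)=a_ie^{\langle u_i,v\rangle},$$

$$V_\tau(x)=x_j+\sum_S\big[(1-b)\tilde w_i+g_i\sqrt{\tilde w_i}\big](x_i-x_j).$$

The Jacobian matrix of $V_\tau$ is

$$H_\tau(x)=(1-b)\sum_S\tilde w_iu_iu_i^\top+\tfrac12G_\tau(x,g),\qquad G_\tau(x,g)=\sum_Sg_i\sqrt{\tilde w_i}\,u_iu_i^\top.$$

The *cell* $Q_\tau$ is the convex set of $x$ where $|v|\le3\sqrt L$ and $\max_S|\langle u_i,v\rangle|\le2$. Its *core* is defined in the same way with the bounds $2\sqrt L$ and $1$.

**Lemma 2** *Let $|g|\le e^{2L}$. Then $V_g$ is $e^{CL}$-Lipschitz. Every $x\in\Omega$ lies in the core of a template $\tau$ with*

$$|V_g(x)-V_\tau(x)|\le e^{-10L},\qquad\Big|b-\sum_Sg_i\sqrt{\tilde w_i(x)}\Big|\le1.$$

*For almost every $x\in\Omega$, the Jacobian matrix of $V_g$ is $H_\tau(x)$, plus a matrix of nuclear norm at most 1, plus a matrix of rank at most 3.*

**Proof**

Let $x_j$ be a nearest neighbor of $x$. Put

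$$\bar u_i=\frac{x_i-x_j}{\sigma},\qquad\bar\xi=\frac{x-x_j}{\sigma},\qquad\ell_i=\langle\bar u_i,\bar\xi\rangle-\tfrac12|\bar u_i|^2.$$

Since $\ell_i\le\ell_j=0$, we have $w_i=e^{\ell_i-\bar\zeta}$ with $0\le\bar\zeta\le\log n$. The lower bound on the width gives $|\bar\xi|^2\le L$, and so

$$w_i\le\min(1,e^{L-|\bar u_i|^2/4}). \tag{3}$$

With $\bar b=\sum_ig_i\sqrt{w_i}$, which satisfies $|\bar b|\le|g|$,

$$V_g(x)=x_j+\sum_i\big[(1-\bar b)w_i+g_i\sqrt{w_i}\big](x_i-x_j). \tag{4}$$

Almost everywhere, $\sigma|\nabla\ell_i|\le|\bar u_i|+2|\ell_i|$ and $\nabla\bar\zeta=\sum w_i\nabla\ell_i$. By (3), $\sqrt{w_i}(1+|\bar u_i|)^3\le CL^{3/2}$. As $x_i-x_j=\sigma\bar u_i$, the derivative of (4) has norm at most $e^{CL}$. Also $|V_g-x_j|\le e^{CL}\sigma$, so $V_g$ extends continuously to the finitely many zeros of $\sigma$. This proves the Lipschitz bound.

For $x\in\Omega$, obtain $\log s,\zeta,b$ by rounding $\min(\log\sigma,20L),\bar\zeta,\bar b$ towards zero. Then $\xi=(x-x_j)/s$ has norm at most $2\sqrt L$. Either $|\log(s/\sigma)|\le\delta$, or all of $u_i,\bar u_i,\xi,\bar\xi$ have norm at most $e^{-15L}$. Note that $\tilde w_i(x)$ does not depend on $\xi_0$. In both cases,

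$$|\log(\tilde w_i/w_i)|+\|u_iu_i^\top-\bar u_i\bar u_i^\top\|_1\le CL\delta\qquad(i\in S),$$

while (3) gives $\sqrt{w_i}(1+|\bar u_i|^2)\le\delta$ for $i\notin S$. Summing over $i$ gives the two stated inequalities.

The same sum shows that $H_\tau(x)$ is within nuclear norm 1 of the derivative of (4) taken with $\sigma,\bar\zeta,\bar b$ held fixed. Each of these three scalars adds a term of rank at most one to the full derivative.

We find $\xi_0$ by the perceptron covering argument (see [16]). Start from $0$. While some $i\in S$ has $|\langle u_i,\xi-\xi_0\rangle|>1$, add $\pm u_i/(200L)$ with the matching sign. Each step lowers $|\xi-\xi_0|^2$ by at least $1/(200L)$, so there are at most $800L^2$ steps. At the end $x$ is in the core, and $\sum_Sa_i\le e\sum_S\tilde w_i\le3$.

Q.E.D.

For a given template, let $P_\lambda$ project on the eigenspaces of $\sum_Sa_iu_iu_i^\top$ with eigenvalue at most $\lambda$. This matrix has trace at most $600L$, so

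$$\dim\ker P_\lambda\le600L/\lambda. \tag{5}$$

**Lemma 3** *There are $\lambda_0=cL^{-5}$ and a closed set $\mathcal G\subset\{|g|\le e^{2L}\}$ of probability at least $1/2$ such that, for all $g\in\mathcal G$, all $\tau$ and all $x\in Q_\tau$,*

$$\Big|\sum_Sg_i\sqrt{\tilde w_i}\Big|\le CL^{3/2},\qquad|\operatorname{tr}G_\tau|+\|G_\tau\|_F\le CL^{5/2},\qquad\|P_{\lambda_0}G_\tau P_{\lambda_0}\|\le\tfrac14.$$

**Proof**

Fix $\tau$ and a seminorm $p$ on $\mathbf R^S$ with $\mathbb Ep(g)\le1$. We bound

$$Y(g)=\sup_{x\in Q_\tau}p\big((g_ie^{\langle u_i,v\rangle/2})_i\big)$$

by PAC-Bayesian smoothing, as used for instance in [17].

Conditioning on the component of $g$ along a vector $h$ and applying Jensen's inequality gives $p(h)\le2|h|$. Convexity and sign symmetry give $\mathbb Ep(\beta\circ g)\le\max|\beta_i|$, where $\circ$ is the entrywise product. By concentration,

$$\log\mathbb Ee^{\theta p(\beta\circ g)}\le C(\theta+\theta^2)\qquad\text{if }\max|\beta_i|\le e^2,\ \theta>0. \tag{6}$$

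Let $\eta\sim\mathcal N(0,I/(400L^2))$, so that $\langle u_i,\eta\rangle$ has variance $\omega_i\le1/(2L)$. Put

$$\beta_i(v)=e^{-\omega_i/8}\min(e^{\langle u_i,v\rangle/2},e^2).$$

Without the truncation, $\mathbb E_\eta\beta_i(v+\eta)$ would equal $e^{\langle u_i,v\rangle/2}$. On $Q_\tau$, truncation requires $\langle u_i,\eta\rangle>2$, which has probability at most $e^{-4L}$. By Cauchy–Schwarz the error is at most $Ce^{-2L}\le1/n$.

The KL divergence of the law of $v+\eta$ from that of $\eta$ is at most $1800L^3$. The Jensen and Donsker–Varadhan inequalities therefore give

$$\theta Y(g)\le2\theta|g|/n+1800L^3+\log\mathbb E_\eta e^{\theta p(\beta(\eta)\circ g)}.$$

Take expectations in $g$ and use (6) with $\theta=L^{3/2}$. This yields $\mathbb EY\le CL^{3/2}$. Moreover, $Y$ is $2e$-Lipschitz. After increasing $C$, a union bound gives $Y\le CL^{3/2}$ for all templates, and three chosen seminorms per template, with probability at least $3/4$.

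Let $G_0=\sum g_i\sqrt{a_i}u_iu_i^\top$. We choose, after rescaling, the seminorms

$$\Big|\sum g_i\sqrt{a_i}\Big|,\qquad|\operatorname{tr}G_0|+\|G_0\|_F,\qquad\|P_{\lambda_0}G_0P_{\lambda_0}\|.$$

Second moments bound the first two means by $2$ and $CL$. For the third, the matrices $A_i=\sqrt{a_i}P_{\lambda_0}u_iu_i^\top P_{\lambda_0}$ satisfy $\|\sum A_i^2\|\le200L\lambda_0$, so the mean is at most $CL\sqrt{\lambda_0}$. Take $c$ small and intersect with $\{|g|\le e^{2L}\}$.

Q.E.D.

**Lemma 4** *We have $\int F\ge e^{-CL^5}$.*

**Proof**

Fix $g\in\mathcal G$ and let $T(x)=x-V_g(x)$, with Jacobian matrix $\partial T$. Since $V_g$ is bounded and continuous, Brouwer's theorem shows that $T$ is onto.

The map $T$ sends $\{|x-x_1|>e^{4L}\}$ outside the ball of radius $e^{4L}/2$. It sends $\{\sigma<e^{-L^6}\}$ into $n$ balls of radius $e^{CL-L^6}$. Hence $T(\Omega)$ has Gaussian measure at least $1/2$, and the area formula gives

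$$\int_\Omega\phi(T(x))\,|\det\partial T(x)|\,dx\ge\tfrac12.$$

By Lemmas 2 and 3, almost everywhere on $\Omega$, $\partial T$ is a perturbation of rank at most 3 of a matrix $I-H$ with $|\operatorname{tr}H|+\|H\|_F\le CL^{5/2}$. The three largest singular values of $\partial T$ are at most $e^{CL}$. Its $(l+3)^{th}$ is at most the $l^{th}$ of $I-H$. Using $\log a\le(a^2-1)/2$,

$$\log|\det\partial T|\le CL+\tfrac12\big(3-2\operatorname{tr}H+\|H\|_F^2\big)\le CL^5.$$

So $\int\phi(T(x))\,dx\ge e^{-CL^5}$ for every $g\in\mathcal G$, and (2) concludes.

Q.E.D.

Given $g$ and $\tau$, call an orthogonal projection $P$ *admissible* if $\|PH_\tau P\|\le1/2$ on $Q_\tau$. It defines the following proposal.

- Draw $z$ uniformly from the projection on $\ker P$ of the ball $\{x:|v|\le3\sqrt L\}$.
- Draw $\eta\sim\mathcal N(0,(1+1/d)P)$.
- Return the point $x\in Q_\tau$, if there is one, such that

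$$(I-P)x=z,\qquad P(x-V_\tau(x))=\eta. \tag{7}$$

The map $V_\tau$ is the gradient of $\psi(x)=\langle x_j,x\rangle+s^2\sum_S[(1-b)\tilde w_i+2g_i\sqrt{\tilde w_i}]$. A solution of (7) therefore minimizes $|x|^2/2-\psi(x)-\langle\eta,x\rangle$ on the slice $Q_\tau\cap\{(I-P)x=z\}$. This function is strongly convex there, so the solution is unique.

By a change of variables, the returned point has the sub-probability density

$$q_\tau(x)=\mathrm{vol}^{-1}\,\phi_P\big(P(x-V_\tau(x))\big)\det(I-PH_\tau(x)P),\qquad x\in Q_\tau. \tag{8}$$

Here $\phi_P$ is the density of $\eta$ on the range of $P$, and $\mathrm{vol}$ is the volume of the range of $z$.

**Lemma 5** *Let $t\ge L^2$, $\operatorname{dist}(g,\mathcal G)\le t$ and $|b|\le4t$. Write $r=\dim\ker P$.*

*(a) There is an admissible $P$ with $r\le C(L^6+Lt)$.*

*(b) The projection $P=P_\lambda$ with $\lambda=c/(Lt^2)$ is admissible, and has $r\le CL^2t^2$.*

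*For both projections, at every $x\in Q_\tau$ with $|V_g(x)-V_\tau(x)|^2\le1/d$,*

$$\phi(x-V_g(x))\le e^{C(L^5+Lr+Lt)}q_\tau(x). \tag{9}$$

**Proof**

Write $g=g_0+h$ with $g_0\in\mathcal G$ and $|h|\le t$. Then $H_\tau=\frac12G+B$, where $G=G_\tau(x,g_0)$. On $Q_\tau$, the coefficient of $u_iu_i^\top$ in $B$ is bounded in absolute value by its coefficient in

$$A=C\sum_S(ta_i+|h_i|\sqrt{a_i})\,u_iu_i^\top.$$

The matrix $A$ does not depend on $x$. It satisfies $-A\preceq B\preceq A$ and $\|B\|_1\le\operatorname{tr}A\le CLt$. By Lemma 3, $P$ is admissible as soon as $P\preceq P_{\lambda_0}$ and $\|PAP\|\le1/4$.

For (a), intersect the range of $P_{\lambda_0}$ with the span of the eigenvectors of $A$ of eigenvalue at most $1/4$, and use (5). For (b), we have $\lambda\le\lambda_0$. By Cauchy–Schwarz, a unit vector $\xi$ in the range of $P_\lambda$ satisfies

$$\xi^\top A\xi\le Ct\big(\lambda+\sqrt{200L\lambda}\big)\le\tfrac14.$$

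In both cases $|\operatorname{tr}PGP|\le|\operatorname{tr}G|+\sqrt r\|G\|_F$, while $|\operatorname{tr}PBP|$ and $\|PBP\|_F^2$ are at most $\operatorname{tr}A$. Therefore

$$\log\det(I-PH_\tau P)\ge-|\operatorname{tr}PH_\tau P|-\|PH_\tau P\|_F^2\ge-C(L^5+r+Lt).$$

Also $\mathrm{vol}\le(6s\sqrt L)^r\le e^{21Lr}$. Finally, $|x-V_\tau|^2\le(1+1/d)(|x-V_g|^2+1)$, which gives $\phi(x-V_g)\le e\,\phi_P(P(x-V_\tau))$. Insert these three bounds in (8).

Q.E.D.

We return to the original space and units.

**Theorem 1** *For the nearest neighbor width, every data set and every $k\le n$,*

$$e^{-CL^5}\le Z\le e^{CL^7}.$$

*In time $d\,e^{CL^{10}}$, a randomized algorithm produces an $\epsilon$-sample of $f^{WN}$, and estimates $Z$ within a factor $1\pm\epsilon$ with probability at least $1-\epsilon$.*

**Proof**

We use the reduction above, with all estimates uniform in $y$. The lower bound is Lemma 4.

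*Upper bound.* Let $|g|\le e^{2L}$ and $t\ge\max(L^2,\operatorname{dist}(g,\mathcal G))$. By Lemma 3, the templates supplied by Lemma 2 have $|b|\le1+CL^{3/2}+3t\le4t$. The sets on which (9) holds, for templates with $|b|\le4t$, thus cover $\Omega$. Integrating (9) with the projection (a) and summing over templates shows that $\phi(x-V_g(x))$ has integral at most

$$e^{C_1(L^7+L^2t)} \tag{10}$$

over their union, for an absolute constant $C_1$.

Now fix $t^2=8(C_1+1)L^7$ and $\Lambda=e^{2C_1L^7}$. Among the $g$ with $|g|\le e^{2L}$, call *good* those with $\operatorname{dist}(g,\mathcal G)\le t$, and the others *bad*. For good $g$, (10) is at most $\Lambda$. The bad $g$ contribute at most

$$\sum_{l\ge0}e^{C_1(L^7+L^2(t+l+1))-(t+l)^2/2}\le e^{-L^7}$$

to $\int_\Omega F$. With Lemma 1 this proves the upper bound. Note also that $2\Lambda\Pr(g\text{ is bad})\le e^{-L^7}$.

*Algorithm.* Keep the templates with $|b|\le4t$. For each, let $\chi_\tau(x)\in[0,1]$ be a product of three linear ramps, in $|v|$, in $\max_S|\langle u_i,v\rangle|$ and in $|V_g-V_\tau|$. Choose them so that $\chi_\tau=1$ when $x$ is in the core and $|V_g-V_\tau|\le e^{-10L}$, and $\chi_\tau=0$ unless $x$ is interior to $Q_\tau$ and $|V_g-V_\tau|\le2e^{-10L}$.

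Put $\theta_\tau=\chi_\tau/\max(1,\sum_{\tau'}\chi_{\tau'})$. Then $\sum\theta_\tau\le1$, with equality on $\Omega$ when $g$ is good. One *trial* proceeds as follows.

1. Draw standard normal $y$ and $g$. Fail if $|g|>e^{2L}$.
2. For each template, run the proposal $m$ times with the projection (b). Give each returned point the weight $\theta_\tau(x)\phi(x-V_g(x))/(mq_\tau(x))$.
3. Let $U$ be the total weight. Fail if $U>2\Lambda$. Otherwise succeed with probability $U/(2\Lambda)$ and output $(x,y)$, with $x$ chosen in proportion to its weight.

For bad $g$ the projection may not be admissible. The trial then also fails if it exceeds its time budget or meets a negative or undefined weight. Whatever it does, these $g$ account for at most $e^{-L^7}$ of $2\Lambda$ times the output measure.

For good $g$, the weighted points form an unbiased estimate of the measure $\sum_\tau\theta_\tau\phi(x-V_g)\,dx$, whose mass is at most $\Lambda$. By (9), each weight is at most $e^{CL^{10}}/m$. Hence $U\le e^{CL^{10}}$ and $\operatorname{Var}U\le e^{CL^{10}}/m$. Chebyshev's inequality gives $\mathbb E[U;U>2\Lambda]\le e^{-L^7}$ for a suitable $m=e^{O(L^{10})}$.

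Combining these errors with Lemma 1, $2\Lambda$ times the output measure differs from $F\,dx\,dy$ by at most $2e^{-L^6/2}\le\epsilon Z/10$ in total variation norm. In particular, a trial succeeds with probability at least $e^{-CL^7}$. Run $e^{O(L^7)}$ trials. The first output is the sample, and $2\Lambda$ times the frequency of success estimates $Z$.

*Cost.* Equation (7) need not be solved exactly. For good $g$, the weight is an $e^{CL^{10}}$-Lipschitz function of $x$. Indeed, since $s\ge e^{-L^6}$, both $\theta_\tau$ and $\log(\phi(x-V_g)/q_\tau)$ have gradients at most $e^{CL^6}$ on $Q_\tau$. The weight vanishes on $\partial Q_\tau$, which contains any minimizer that does not solve (7).

In $e^{CL}$ operations, the ellipsoid method [6] either locates the minimizer within $e^{-L^{11}}$, or shows that the slice contains no ball of that radius. In the second case we set the weight to zero. The weights change by at most $e^{CL^{10}-L^{11}}$ in total, which is negligible.

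The original dimension enters only in finding the subspace, drawing $y$ and writing the output. Each of these takes $O(dn^2)$ operations.

Q.E.D.

The asymptotic factor in [15] is $Z_0=n/\big(k\,\Gamma(1+d/2)(2\alpha^2)^{d/2}\big)$. Suppose that $\alpha$ is fixed and that $n$ and $\Delta/\gamma$ are at most polynomial in $d$. Theorem 1 and Stirling's formula then give, for every data set,

$$\log(Z/Z_0)=(\tfrac12+o(1))\,d\log d.$$

In this regime, using $Z_0$ overstates every log-likelihood by that amount.

## 5 Hard Examples

The nearest neighbor width keeps every test point within $1/\alpha$ widths of the data. Without this property, the estimator can encode the independent sets of a graph. This section uses only the notation of Section 2, together with $\phi$, $C$ and $c$. The construction amplifies the integral

$$J(s)=\int_{\mathbf R}\mathcal N(h;0,1+s\cosh h)\,dh.$$

**Lemma 6** *We have $J(s)\le C$ for all $s>0$, and $J(e^{-\ell})\le1+C/\sqrt\ell$ for $\ell\ge4$. There is $s_*\in(0,1/2)$ with $J(s_*)>1$.*

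**Proof**

Let $s=e^{-\ell}$ with $\ell\ge4$. On $|h|\le\ell-\sqrt\ell$, the variance lies in $[1,1+e^{-\sqrt\ell}]$, so this range contributes at most $1+e^{-\sqrt\ell}$. Where $|h|$ is within $\sqrt\ell$ of $\ell$, bound the integrand by $1/|h|$. Beyond that, bound it by $e^{-(|h|-\ell)/2}$. This gives $J(s)\le1+C/\sqrt\ell$. For $s\ge e^{-4}$, bound the integrand by $(s\cosh h)^{-1/2}$.

The integrand is at least $\phi(h)(1-\frac s2\cosh h)$, so $|h|\le\ell$ contributes at least $1-Ce^{-\ell}$. On the unit interval starting at $\ell+2\log\ell$, the variance is of order $\ell^2$, so this interval contributes at least $c/\ell$. Take $\ell$ large.

Q.E.D.

Consider a graph with a large number $N$ of vertices and independence number $\iota$. Set

$$K=N^{20},\quad M=N^{26},\quad R=N^7,\quad\gamma=1/R,\quad\sigma=1.$$

We work in dimension $d=N+1+NK$, with orthonormal basis $e_v,e_0,e_{va}$, where $v$ is a vertex and $1\le a\le K$. Write $x=(z,h_0/R,h/R)$ in this basis. The data are listed in Table 1.

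Table 1: The data set, with both signs included, and the weights up to a common factor.

| Type | Points | Unnormalized weight |
|---|---|---|
| 1 | $4Ne_v\pm Re_{va}$ | $e^{4Nz_v\pm h_{va}}$ |
| 2 | $4Ne_v\pm Re_0$, each $M$ times | $e^{4Nz_v\pm h_0}$ |
| 3 | $2N(e_u+e_v)\pm Re_0$, for each edge $uv$ | $e^{4N^2+2N(z_u+z_v)\pm h_0}$ |
| 4 | $\pm Re_0$ | $e^{8N^2\pm h_0}$ |

Let $W$ be the sum of these weights, and define

$$s_v=\frac{2R^4e^{4Nz_v}}W,\qquad\Theta_{va}=1+s_v\cosh h_{va},\qquad\Pi=\prod_{v,a}\mathcal N(h_{va};0,\Theta_{va}).$$

Call $v$ *active* at $x$ if $s_v\ge e^{-N^2}$. The two points of an edge $uv$ have total normalized weight at least $e^{4N^2}\sqrt{s_us_v}/R^4$, and at most 1. Therefore

$$\{v:s_v\ge e^{-2N^2}\}\text{ is an independent set, for every }x. \tag{11}$$

**Lemma 7** *The integral of $F$ over the points with at most $m$ active vertices is at most $e^{CK(m+1)}$.*

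**Proof**

Whatever the width, $|\mu|\le2R$ and $\gamma^2I\preceq\Sigma\preceq5R^2I$. Hence

$$F(x)\le R^d\exp\big(-(|x|-2R)_+^2/(10R^2)\big). \tag{12}$$

The right side has integral at most $e^{N^{22}}$, and integral $o(1)$ over $|x|>N^{20}$. We may thus assume $|x|\le N^{20}$.

Let $\bar h$ be the mean of the $h$ coordinates under the fitted Gaussian. Their covariance is $\Theta-\bar h\bar h^\top\succeq I$, where $\Theta=\operatorname{diag}(\Theta_{va})\preceq(1+R^4)I$. Put $\omega=1-\bar h^\top\Theta^{-1}\bar h$. The determinant of this covariance is $\omega\det\Theta$, and the two matrix inequalities give $\omega\ge1/(1+R^4)$. By the Sherman–Morrison formula,

$$(h-\bar h)^\top(\Theta-\bar h\bar h^\top)^{-1}(h-\bar h)=h^\top\Theta^{-1}h-1+(1-\bar h^\top\Theta^{-1}h)^2/\omega.$$

The marginal density at $h$ is thus at most $CR^2\Pi$. The other $N+1$ coordinates of $x$ have conditional covariance at least $\gamma^2I$. So

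$$F\,dx\le N^{CN}\,\Pi\,dz\,dh_0\,dh.$$

Round each $\log s_v$ up to a multiple of $1/(NK)$. Then $\Pi$ is at most $\sqrt e$ times its rounded version. Since $|\log s_v|\le N^C$, there are at most $N^{CN}$ rounded vectors. For each of those that occur, the integral over $h$ is

$$\prod_vJ(s_v)^K\le C^{Km}(1+C/N)^{KN}$$

by Lemma 6. The range of $(z,h_0)$ has volume at most $N^{CN}$.

Q.E.D.

**Lemma 8** *We have $Z\ge e^{cK\iota}$.*

**Proof**

We aim for $s_v=s_*$ on a maximum independent set and $s_v=e^{-20N^2}$ elsewhere. Fix $h_0$ and $h$ with $|h_0|\le1$ and $\max|h_{va}|\le\log N$.

The normalized weights of types 1–3 are functions of $(s,h_0,h)$. At the target values they sum to some $\omega=O(1/N)$. The targets are attained by taking

$$W=\frac{2e^{8N^2}\cosh h_0}{1-\omega},\qquad e^{4Nz_v}=\frac{s_vW}{2R^4},$$

which gives $|z_v|\le CN$. Let $z$ range over the cube of half-side $N^{-23}$ around this point. Each $\log s_v$ changes by at most $8N^{-22}$, and $\log\Pi$ by at most 1.

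For any real numbers $p_i$ summing to 1,

$$(x-\mu)^\top\Sigma^{-1}(x-\mu)\le\sum_i\frac{p_i^2}{w_i}+R^2\Big|x-\sum_ip_ix_i\Big|^2. \tag{13}$$

To see this, write $\Sigma=BB^\top$, where the columns of $B$ are the vectors $\sqrt{w_i}(x_i-\mu)$ and the columns of $\gamma I$. The right side is the squared norm of a preimage of $x-\mu$ under $B$, and the left side is the least such value.

On type 1, take $p_i=\pm R^2w_ih_{va}/\Theta_{va}$. The sum $\pi_v$ of these coefficients at the vertex $v$ satisfies $|\pi_v|\le Ks_vN\log N/R^2$. Take $p_i=-\pi_v/(2M)$ on type 2, $p_i=0$ on type 3, and $p_i=1/2$ on type 4. Then $\sum p_i=1$, and $\sum p_ix_i$ has no component along $e_v$ or $e_0$. The terms of (13) are as follows.

- Type 1 and the residual along the $e_{va}$ contribute exactly $\sum h_{va}^2/\Theta_{va}$.
- Type 2 contributes $\sum_v\pi_v^2R^4\cosh h_0/(Ms_v)\le2N^{17}\log^2N$.
- Type 4 contributes $O(1)$, and the remaining residual contributes $R^2|z|^2+h_0^2\le CN^{17}$.

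The diagonal entries of $\Sigma$ are at most $\Theta_{va}/R^2$ along $e_{va}$, and at most $5R^2$ elsewhere. Hadamard's inequality now gives $F\,dx\ge e^{-N^{19}}\Pi\,dz\,dh_0\,dh$ on this region.

Integrate over $z$ and $h_0$, and then over $h$. For large $N$, each of the $K\iota$ coordinates attached to the independent set gives a factor at least $(1+J(s_*))/2>1$. Each other coordinate gives at least $1-N^{-2}$. All losses together are $e^{-O(N^{19})}=e^{-o(K)}$.

Q.E.D.

**Theorem 2** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm with time polynomial in $n$, $d$ and $\Delta/\gamma$ can do either of the following for the fixed width $\sigma=1$:*

*(i) estimate $Z$ within a factor 2 with probability $3/4$;*

*(ii) produce a $\frac14$-sample of $f^{WN}$.*

*The same holds for the nearest neighbor width with any choice of $k$, for algorithms whose time is also polynomial in $1/\alpha$.*

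**Proof**

For every constant $A>1$, it is NP-hard to distinguish $\iota\le m$ from $\iota\ge Am$, given a graph and an integer $m\ge1$ [1]. By (11) and Lemmas 7 and 8,

$$cK\iota\le\log Z\le CK\iota,$$

which proves (i).

The same lemmas show that an exact sample has at least $c\iota-1$ active vertices with probability $1-o(1)$. Moving it by at most $\gamma$ changes each $\log s_v$ by at most 4. Applied to a $\frac14$-sample, (11) therefore yields an independent set of size at least $c\iota-1$ with probability at least $3/4-o(1)$. This proves (ii).

For the nearest neighbor width, append $d'=N^{A'}$ zero coordinates to the data, with $A'$ a large constant, and set $\alpha=R/\sqrt{d'}$. The new unnormalized estimator is $F_\sigma(x)\mathcal N(y;0,\gamma^2I)$, where $F_\sigma$ is the old one at the width given by

$$\sigma^2=\alpha^2\rho_k(x)^2+|Ry|^2/d'.$$

Outside a set of $y$ of probability at most $2e^{-\sqrt{d'}/8}$, we have $|\sigma^2-1|\le2d'^{-1/4}$ for all $|x|\le N^{20}$. By (12), the excluded $x$ and $y$ carry mass $o(1)$.

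For $|x|\le N^{20}$ and $\sigma\in[1/2,2]$, the weights have $\sigma$-derivatives at most $N^C$, and $\Sigma\succeq\gamma^2I$. Hence $|\partial_\sigma\log F_\sigma(x)|\le N^C$, with $C$ independent of $A'$. For large $A'$, the new estimator is therefore within $o(Z)$ of $F_1(x)\mathcal N(y;0,\gamma^2I)$ in integral norm. Both reductions carry over.

Q.E.D.

The construction has two further consequences.

*Local likelihood.* With a Gaussian kernel and $\gamma=0$, the local log-quadratic likelihood estimator equals $F(x)\cdot\frac1n\sum_ie^{-|x-x_i|^2/2\sigma^2}$ [5, Proposition 2.1]. In our construction, the extra factor is at most 1 everywhere and at least $e^{-N^{15}}$ on the region of Lemma 8. So the regularized version of that estimator is also hard to normalize and to sample at fixed width.

*Necessity of superpolynomial time.* Take $k=1$. Repeating all data points equally often does not change $F$. A 3-SAT formula on $m$ variables thus gives an instance with $n=2^{\Theta(\sqrt m)}$ and with $1/\alpha$, $d$ and $\Delta/\gamma$ at most $(\log n)^C$. In this regime Theorem 1 gives quasi-polynomial time. Polynomial time would solve 3-SAT in time $2^{O(\sqrt m)}$, contradicting the randomized exponential time hypothesis.

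## 6 Conclusions

With a nearest neighbor width and fixed $\alpha$, the locally weighted Gaussian estimator can be normalized and sampled in quasi-polynomial time, at a cost only linear in the dimension. With a fixed width, both problems are NP-hard. The result is theoretical: the exponent in Theorem 1 is far too large for practical use, and we report no experiments. We have not settled whether polynomial time is possible for fixed $\alpha$, nor treated the case $\gamma=0$.
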